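# AN ELEMENTARY CONSISTENCY PROOF FOR GENERALIZED LEAST SQUARES ESTIMATION FROM PANEL COUNTS WITH FINITE EXPECTED LOSS

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper gives a short proof of strong consistency for the monotone generalized least squares estimator of Hu, Lagakos and Lockhart (2009). The only limit theorem for sample averages that it takes as given is the strong law of large numbers. We assume positive definite weight matrices, a finite mean function, a finite expected number of observation times, a positive probability of observation at the end of the study, and a finite expected loss at the true mean function. The last assumption is used in the original proof but is missing from the original statement, and we show by example that the statement is false without it. It follows from the original conditions for the six weight matrices proposed by those authors. Our other assumptions are weaker than theirs.

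*Key words and phrases:* Isotonic regression, panel counts, strong consistency, truncation.

## 1. Introduction

Suppose that each of $n$ independent subjects carries a counting process $N(\cdot)$ that is recorded only at finitely many random times in $[0,\tau]$, and that the target of estimation is $\Lambda_0(t)=\mathrm E\{N(t)\}$. Sun and Kalbfleisch (1995) estimate $\Lambda_0$ by isotonic regression, and Wellner and Zhang (2000) prove consistency of two estimators based on Poisson likelihoods. Hu, Lagakos and Lockhart (2009), hereafter HLL, minimize a sum of quadratic forms, one for each subject, over monotone functions. Their Theorem 1 asserts strong consistency in an $L_2$ metric.

HLL follow the compactness method of Wellner and Zhang (2000). They identify the minimizer of a limiting criterion, bound the estimator, and extract subsequences by Helly's theorem. They then verify compactness, semicontinuity and envelope conditions in order to invoke a one-sided Glivenko–Cantelli theorem. We know of no other proof of their result. For interval censoring, van der Vaart and Wellner (2000) obtain consistency from preservation theorems for Glivenko–Cantelli classes, and Groeneboom (2025) treats a least squares estimator by Helly's theorem.

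Another approach compares the sum of squares at the estimator with its value at the truth. This "basic inequality", combined with truncation and entropy conditions, is standard in regression; see van de Geer (1987) and van de Geer and Wegkamp (1996). Guyader, Hengartner, Jégou and Matzner-Løber (2013) apply such an inequality to isotonic regression with bounded errors, using approximating subspaces and concentration bounds.

This paper takes the second approach, and needs neither compactness nor entropy. After truncation of the weights, the noise term in the basic inequality is *linear* in the estimator. By monotonicity it is at most a vanishing multiple of one plus the error at $\tau$, whereas the other side of the inequality is *quadratic* in that error. A single inequality therefore yields both boundedness and convergence. The one lemma required is the classical Glivenko–Cantelli argument with weights, which we prove in full. The idea of bounding the estimator through the observations at $\tau$ is taken from Wellner and Zhang (2000) and HLL.

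The theorem of HLL needs one correction, because it is false as printed. Its proof asserts that the expected loss at $\Lambda_0$ is finite, and this does not follow from its hypotheses. We assume this finiteness explicitly and weaken the remaining hypotheses, so our theorem covers every case in which the original argument is valid.

Section 2 states the theorem. Section 3 shows that the added assumption is automatic for the weights proposed by HLL, and that it cannot be omitted in general. Section 4 contains some remarks. The proof of the theorem is in Appendix A.

## 2. Consistency of the Monotonic Estimator

Let $\mathbf T=(T_1,\ldots,T_K)'$ be the observation times of a subject, with $(K,\mathbf T)$ independent of $N(\cdot)$ and $N(0)=0$. For a function $f$ on $[0,\tau]$, write $\mathbf f=(f(T_1),\ldots,f(T_K))'$. The data $\mathbf X_1,\ldots,\mathbf X_n$ are i.i.d. copies of $\mathbf X=(K,\mathbf T,\mathbf N)$. The symmetric weight matrix $\mathbf W=(w_{jl})$, with $w_{jl}=w(T_j,T_l)$, is determined by $(K,\mathbf T)$. Put

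$$
m(\Lambda|\mathbf X)=(\mathbf N-\boldsymbol\Lambda)'\mathbf W(\mathbf N-\boldsymbol\Lambda),
\qquad
L_n(\Lambda)=\sum_{i=1}^n m(\Lambda|\mathbf X_i).
$$

The estimator $\hat\Lambda_n$ is any minimizer of $L_n$ over the class $\mathcal F$ of nondecreasing functions from $[0,\tau]$ to $[0,\infty)$. Nonnegativity is part of the definition in Section 3.1 of HLL. The error is measured by

$$
d(\Lambda,\Lambda_0)^2=\int(\Lambda-\Lambda_0)^2\,d\mu,
\qquad
\mu(B)=\mathrm E\sum_{j=1}^K 1_B(T_j).
$$

HLL state that $d(\hat\Lambda_n,\Lambda_0)\to0$ almost surely under three conditions.

*Condition A:* $N(\cdot)$ has finite means and covariances on $[0,\tau]$, its mean function is strictly increasing from $\Lambda_0(0)=0$, and $\mathrm E\{\mathbf N'\mathbf N\}<\infty$.

*Condition B:* $\mathbf W=A'A$ for a nonsingular $A$ such that $\|A\|^2=\mathrm{tr}\,\mathbf W$ and $\|A^{-1}\|^2=\mathrm{tr}\,\mathbf W^{-1}$ have finite expectations.

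*Condition C:* $\mu(\{\tau\})>0$ and $\mathrm E\{K^2\}<\infty$.

The boundedness step of their proof also uses the following condition, presented there as a consequence of Conditions A and B.

*Condition M:* $\mathrm E\{m(\Lambda_0|\mathbf X)\}<\infty$.

**Theorem 1.** *Assume Condition M. Suppose that $\mathbf W$ is almost surely positive definite, $\Lambda_0(\tau)<\infty$, $\mathrm E\{K\}<\infty$ and $\mu(\{\tau\})>0$. Then $d(\hat\Lambda_n,\Lambda_0)\to0$ almost surely. In particular, this holds under Conditions A–C and M.*

Theorem 1 does not require strict monotonicity of $\Lambda_0$, a second moment of $K$, or either moment in Condition B.

## 3. The Role of the Weight Function

### 3.1. Weights for which Conditions A–C suffice

**Proposition 1.** *Under Conditions A–C, each of the following implies Condition M, and hence strong consistency:*

*(a) the number of nonzero entries in a row of $\mathbf W$ is bounded by a constant, as when $K$ is bounded;*

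*(b) $\mathrm E\{K\|A\|^2\}<\infty$;*

*(c) $\mathbf W=\Sigma^{-1}$, where $\Sigma=\mathrm{Var}(\mathbf N|K,\mathbf T)$.*

The proof is in Appendix B. Section 4 of HLL proposes six weight matrices. Of these, $\mathbf W_{OSM}$ and $\mathbf W^*_{GSM}$ are diagonal, and $\mathbf W_{COI}$ and $\mathbf W^*_{GCI}$ are tridiagonal, so (a) applies. The other two are $\mathbf W_{GSM}=\Sigma^{-1}$ and $\mathbf W_{GCI}=\Omega'(\Omega\Sigma\Omega')^{-1}\Omega=\Sigma^{-1}$, where $\Omega$ is the invertible differencing matrix, so (c) applies. For all six, we thus obtain the theorem of HLL under exactly its printed conditions. Like that theorem, ours does not address weights estimated from the sample.

### 3.2. A weight for which they do not

Condition B controls the trace of $\mathbf W$. The total weight $\mathbf 1'\mathbf W\mathbf 1$ of a subject can be about $K$ times larger, and then one subject can outweigh all the others. This is a familiar obstruction to the convergence of weighted averages (cf. Jamison, Orey and Pruitt (1965)).

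Take $\tau=1$ and $N(t)=1\{U\le t\}$ with $U$ uniform on $(0,2)$, so that $\Lambda_0(t)=t/2$. Fix $2<\alpha<3$, and let $\mathrm P(K\ge k)=k^{-\alpha}$ for $k=1,2,\ldots$. Put $J_1=\{1\}$ and $J_k=(1-1/k,\,1-1/(k+1))$ for $k\ge2$. Given $K=k$, the observation times are $k$ fixed distinct points of $J_k$. Setting $w(u,v)=1\{u=v\}+k$ for $u,v\in J_k$ gives

$$
\mathbf W=I+K\mathbf 1\mathbf 1'. \tag{3.1}
$$

**Proposition 2.** *This model satisfies Conditions A–C, and $\mathrm E\{m(\Lambda_0|\mathbf X)^p\}<\infty$ for $0<p<\alpha/3$. Nevertheless, for every $n$, with probability at least $(3-\alpha)/6000$ every minimizer of $L_n$ satisfies $d(\hat\Lambda_n,\Lambda_0)>1/5$.*

The proof is in Appendix C. Under Conditions A–C alone, therefore, even convergence in probability can fail. Since $\alpha$ can be arbitrarily close to 3, Condition M cannot be replaced by a moment of any order below one.

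## 4. Final Remarks

The proof of Theorem 1 uses only one property of the estimator besides membership of $\mathcal F$, namely $L_n(\hat\Lambda_n)\le L_n(\Lambda_0)$. It does not use integrality of the counts. Independence of the process and the observation times enters only through $\mathrm E(\mathbf N|K,\mathbf T)=\boldsymbol\Lambda_0$.

HLL mention, without proof, an extension to the case $\mu(\{\tau\})=0$. Appendix D shows that, under the other hypotheses of Theorem 1, the same argument gives

$$
\int_{[0,b]}(\hat\Lambda_n-\Lambda_0)^2\,d\mu\to0\quad\text{almost surely, for every } b \text{ with } \mu([b,\tau])>0. \tag{4.1}
$$

## Appendix. Some Technical Details

### A. Proof of Theorem 1

Write $\mathbb P_n$ for the average over $\mathbf X_1,\ldots,\mathbf X_n$ and $P$ for expectation over $\mathbf X$. Both act on $\mathbf X$ only, with any function such as $\hat\Lambda_n$ held fixed. We begin with the weighted Glivenko–Cantelli lemma.

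**Lemma 1.** *Let $a_1,\ldots,a_K$ be real measurable functions of $\mathbf X$ with $P\sum_j|a_j|<\infty$. Almost surely, there are numbers $\delta_n\to0$ such that*

$$
\Big|(\mathbb P_n-P)\sum_j a_jf(T_j)\Big|\le\delta_n f(\tau)\qquad\text{for all } f\in\mathcal F.
$$

**Proof.** Treating positive and negative parts separately, we may assume $a_j\ge0$. Define finite measures $\nu_n(B)=\mathbb P_n\sum_ja_j1_B(T_j)$ and $\nu(B)=P\sum_ja_j1_B(T_j)$. Let $\delta_n$ be the supremum of $|\nu_n(V)-\nu(V)|$ over sets $V$ of the form $(t,\tau]$ or $[t,\tau]$. Then

$$
\Big|\int f\,d(\nu_n-\nu)\Big|=\Big|\int_0^{f(\tau)}(\nu_n-\nu)\{f>y\}\,dy\Big|\le\delta_nf(\tau).
$$

Given $\eta>0$, cut $[0,\tau]$ at quantiles of $\nu$ into finitely many cells $D$, each a single point or an open interval of $\nu$-mass at most $\eta$. A set $V$ splits at most one cell, and that cell is an open interval. Hence $\delta_n\le\eta+\sum_D|\nu_n(D)-\nu(D)|$. The finite sum tends to zero almost surely by the strong law. Let $\eta\to0$ along a sequence. ∎

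**Proof of Theorem 1.** Put

$$
h_n=\hat\Lambda_n-\Lambda_0,\qquad \mathbf e=\mathbf N-\boldsymbol\Lambda_0,\qquad Q_n=\mathbb P_n\,\mathbf h_n'\mathbf W\mathbf h_n .
$$

For $k=1,2,\ldots$, let $G_k$ be the event that all eigenvalues of $\mathbf W$ lie in $[1/k,k]$. These events are determined by $(K,\mathbf T)$ and increase to an event of probability one. Fix a sample path on which the countably many applications of Lemma 1 and the strong law below are valid. Each $o(1)$ refers to $n\to\infty$ with $k$ fixed.

*Step 1: the basic inequality.* Expanding $L_n(\hat\Lambda_n)\le L_n(\Lambda_0)$ gives $Q_n\le2\,\mathbb P_n\mathbf h_n'\mathbf W\mathbf e$. On $G_k^c$ use $2\mathbf h_n'\mathbf W\mathbf e\le\frac12\mathbf h_n'\mathbf W\mathbf h_n+2\mathbf e'\mathbf W\mathbf e$, to get

$$
Q_n\le4\,\mathbb P_n1_{G_k}\mathbf h_n'\mathbf W\mathbf e+4\,\mathbb P_n1_{G_k^c}\mathbf e'\mathbf W\mathbf e .
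$$

The coefficients $a_j=1_{G_k}(\mathbf W\mathbf e)_j$ have mean zero given $(K,\mathbf T)$. By the Cauchy–Schwarz inequality, $\sum_j|a_j|\le(kK\,\mathbf e'\mathbf W\mathbf e)^{1/2}$, which is integrable because $K$ and $\mathbf e'\mathbf W\mathbf e=m(\Lambda_0|\mathbf X)$ are. Apply Lemma 1 with $f=\hat\Lambda_n$ and $f=\Lambda_0$ to the first term, and the strong law to the second. This yields

$$
Q_n\le o(1)\{1+|h_n(\tau)|\}+4r_k,\qquad r_k=P\,1_{G_k^c}\mathbf e'\mathbf W\mathbf e, \tag{A.1}
$$

and $r_k\to0$ by Condition M.

*Step 2: the inequality bounds the estimator.* Since $\mu(\{\tau\})>0$, for some $k$ the event $G_k\cap\{\text{some }T_j=\tau\}$ has probability $q>0$. On this event $h_n(\tau)^2\le|\mathbf h_n|^2\le k\,\mathbf h_n'\mathbf W\mathbf h_n$. Averaging, and using (A.1),

$$
\{q+o(1)\}\,h_n(\tau)^2\le kQ_n\le o(1)\{1+|h_n(\tau)|\}+4kr_k .
$$

Thus $h_n(\tau)$ is bounded. By monotonicity, $\Lambda_0$ and all the $\hat\Lambda_n$ take values in one interval $[0,C]$, where $C$ may depend on the sample path. Now (A.1) gives $\limsup_nQ_n\le4r_k$ for every $k$, so $Q_n\to0$.

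*Step 3: passing to the metric $d$.* We have $h_n^2=\hat\Lambda_n^2-2\hat\Lambda_n\Lambda_0+\Lambda_0^2$, where $\hat\Lambda_n^2$, $\hat\Lambda_n\Lambda_0$ and $\Lambda_0^2$ belong to $\mathcal F$ and are at most $C^2$. Lemma 1 with $a_j=1$ therefore gives

$$
d(\hat\Lambda_n,\Lambda_0)^2=P|\mathbf h_n|^2=\mathbb P_n|\mathbf h_n|^2+o(1)\le kQ_n+C^2\,\mathbb P_nK1_{G_k^c}+o(1).
$$

As $n\to\infty$ the right side tends to $C^2PK1_{G_k^c}$, and this tends to zero as $k\to\infty$. ∎

### B. Proof of Proposition 1

Let $R\le K$ be the largest number of nonzero entries in a row of $\mathbf W$, and let $\sigma^2=\mathrm E\{N(\tau)^2\}<\infty$. Every entry of $\Sigma$ is at most $\sigma^2$ in absolute value, and $|w_{jl}|\le(w_{jj}+w_{ll})/2$. Hence

$$
\mathrm E\{m(\Lambda_0|\mathbf X)\,|\,K,\mathbf T\}=\mathrm{tr}(\mathbf W\Sigma)\le\sigma^2\sum_{j,l}|w_{jl}|\le\sigma^2R\,\|A\|^2 .
$$

The bound is integrable in cases (a) and (b). In case (c), $\mathrm{tr}(\mathbf W\Sigma)=K$. ∎

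### C. Proof of Proposition 2

Conditions A–C hold because $\mathrm E\{K^2\}<\infty$, $\mathbf N'\mathbf N\le K$, $\mathrm{tr}\,\mathbf W=K+K^2$, $\mathrm{tr}\,\mathbf W^{-1}\le K$ and $\mu(\{1\})=1-2^{-\alpha}>3/4$. By (3.1),

$$
\mathbf v'\mathbf W\mathbf v=|\mathbf v|^2+K\Big(\sum_jv_j\Big)^2,
$$

which is at most $2K^3$ when all $|v_j|\le1$. In particular $m(\Lambda_0|\mathbf X)\le2K^3$, which gives the moment assertion.

Define $x>1$ by $x^\alpha=6n/(3-\alpha)$. Since $(s+1)^{-\alpha}\le\mathrm P(K>s)\le s^{-\alpha}$ for $s>0$,

$$
\mathrm E\{\min(K,x)^3\}\le\int_0^x3s^{2-\alpha}\,ds=\frac{x^3}{2n},
\qquad
\mathrm P(K>4x)\ge(5x)^{-\alpha}\ge\frac{3-\alpha}{750\,n}.
$$

Markov's inequality, applied to $\sum_{l\ne i}\min(K_l,x)^3$, shows that $\mathrm P(\sum_{l\ne i}K_l^3<x^3)\ge1/2$. The events

$$
E_i=\Big\{U_i\le\tfrac12,\ \ K_i>4x,\ \ \sum_{l\ne i}K_l^3<x^3\Big\},\qquad i=1,\ldots,n,
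$$

are disjoint. By independence, their union has probability at least $(3-\alpha)/6000$.

On $E_i$, all the counts of subject $i$ equal one, because its observation times exceed $1/2$. The function $1_{(0,1]}\in\mathcal F$ fits that subject exactly, so

$$
L_n(1_{(0,1]})\le2\sum_{l\ne i}K_l^3<2x^3 .
$$

If $\Lambda$ is nondecreasing with $\Lambda(1)\le3/4$, then every residual of subject $i$ is at least $1/4$, so $L_n(\Lambda)\ge K_i^3/16>4x^3$. Every minimizer therefore has $\hat\Lambda_n(1)>3/4$, while $\Lambda_0(1)=1/2$. It follows that $d(\hat\Lambda_n,\Lambda_0)^2>\mu(\{1\})/16>1/25$. ∎

### D. Proof of (4.1)

The set of $b$ with $\mu([b,\tau])>0$ is an interval that almost surely contains all the observation times. Write it as an increasing union of intervals $[0,b_k]$.

In Step 1, replace $G_k$ by $G_k\cap\{\text{all }T_j\le b_k\}$, and apply Lemma 1 to $\hat\Lambda_n(\cdot\wedge b_k)$ and $\Lambda_0(\cdot\wedge b_k)$. This gives $Q_n\le o(1)\{1+\hat\Lambda_n(b_k)\}+4\tilde r_k$, with $\tilde r_k\to0$.

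In Step 2, for each $k$ choose $l$ so that $G_l\cap\{\text{some }T_j\ge b_k\}$ has positive probability. On this event $\{\hat\Lambda_n(b_k)-\Lambda_0(\tau)\}_+^2\le l\,\mathbf h_n'\mathbf W\mathbf h_n$. As before, $\hat\Lambda_n(b_k)$ is bounded in $n$ for each $k$, and $Q_n\to0$.

Step 3, with $a_j=1\{T_j\le b\}$ and the functions stopped at $b$, now gives (4.1). ∎
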